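# Sobolev Limits of Extreme Functions for the Infinite Group Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rational right-hand sides, the extreme functions of the single-row infinite group problem are uniformly dense among the continuous minimal functions. We ask which minimal functions can be approximated by extreme functions *together with their slopes*, that is, in $W^{1,1}$. We answer this for all Lipschitz minimal functions and all right-hand sides. Such a function is a limit of extreme functions if and only if almost every point either has one of the two slopes at the origin or takes part in a nontrivial additivity relation. The approximants can then be chosen to be piecewise linear facets with bounded slopes. Consequently, extreme functions are nowhere dense in $W^{1,1}$ among minimal functions, and yet every Lipschitz extreme function is a $W^{1,1}$-limit of piecewise linear facets.

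## 1. Introduction

The infinite group problem of Gomory and Johnson [8] turns the search for general-purpose cutting planes into a question about subadditive functions. Its undominated inequalities, the *minimal functions*, have a short characterization. The *extreme functions* and *facets* are much harder to describe, and much of what is known about them concerns their slopes. A continuous piecewise linear minimal function with two slopes is extreme [8]. Extreme functions can have arbitrarily many slopes [2] and need not be piecewise linear [1], although the continuous, piecewise $C^2$ ones are [7].

### 1.1. Limits of extreme functions

Dey, Richard, Li and Miller [6] found a pointwise limit of extreme functions that is not extreme. In their survey, Basu, Hildebrand and Köppe gave an example in which even the derivatives converge in $L^1$ [3, Proposition 6.2]. So the extreme functions are not closed in the Sobolev space $W^{1,1}$.

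Later work has concerned the uniform norm. Basu, Hildebrand and Molinaro [5] proved that, for a rational right-hand side, every continuous minimal function is a uniform limit of two-slope extreme functions. Lebair and Basu [13] extended this to several rows, and Köppe and Zhou [11] gave a version that preserves the values on a finite group. Extremality therefore leaves no trace on uniform limits.

### 1.2. Approximating the slopes

These approximations discard the slopes, since a $W^{1,1}$-limit of two-slope functions has at most two slopes. The example in [3] suggests a question that does not seem to have been considered.

> Which minimal functions are $W^{1,1}$-limits of extreme functions?

We associate with a minimal function its set of *free points* (Definition 2.2). For a Lipschitz function, facets with bounded slopes can reproduce the derivative off this set (Theorem 2.4), and they cannot do so on any part of it of positive measure (Theorem 2.3). The answer involves no rank or rationality condition. It depends only on which points take part in additivity relations.

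### 1.3. Outline of the paper

Section 2 states the results and gives a roadmap. Section 3 proves the obstruction. Sections 4 and 5 construct the approximating facets. Section 6 completes the proof and collects consequences and open questions.

## 2. Minimal functions and free points

### 2.1. Minimal functions, extreme functions and facets

Fix a real number $f\in(0,1)$. A function $\pi\colon\mathbb R\to\mathbb R_+$ is *valid* if $\sum_r\pi(r)y(r)\ge1$ for all finitely supported $y\colon\mathbb R\to\mathbb Z_+$ with $\sum_r r\,y(r)\in f+\mathbb Z$. A valid function is *minimal* if no other valid function lies below it, and *extreme* if it is not the midpoint of two distinct valid functions. It is a *facet* if no other valid function gives equality at all the solutions $y$ at which it does. Facets are extreme, and extreme functions are minimal [3, §2.2].

Write $E(\pi)=\{(x,y):\pi(x)+\pi(y)=\pi(x+y)\}$. We use three known results.

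**Theorem 2.1** ([8, 9, 4]; see [3, Theorems 2.6, 2.12 and 4.3]).

1. *A nonnegative function $\pi$ is minimal if and only if it vanishes on $\mathbb Z$, is subadditive, and is symmetric, i.e., $\pi(x)+\pi(f-x)=1$ for all $x$.*
2. (Facet Theorem) *A minimal function $\pi$ is a facet if it is the only minimal function $\psi$ with $E(\pi)\subseteq E(\psi)$.*
3. (Interval Lemma) *If $\psi$ is bounded and $E(\psi)$ contains a two-dimensional convex set, then $\psi$ is affine on the interiors of the images of that set under $(x,y)\mapsto x,\ y,\ x+y$.*

Minimal functions are periodic, so we work on $\mathbb T=\mathbb R/\mathbb Z$. We write $\|x\|$ for the distance from $x$ to $0$, $|A|$ for the Lebesgue measure of a set, and $x^*=f-x$ for the *reflection* of $x$. The $W^{1,1}$ norm is $\|g\|_\infty+\|g'\|_1$.

A *triple* is a point $(x,y,z)\in\mathbb T^3$ with $x+y+z=f$. Its *slack* for a function $g$ is
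$$Dg(x,y,z)=g(x)+g(y)+g(z)-1,$$
and the triple is *tight* if the slack is zero. For symmetric $g$ the slack equals $g(x)+g(y)-g(x+y)$.

Call $g\colon\mathbb T\to\mathbb R$ *preminimal* if it is continuous and symmetric and $Dg\ge0$. Such a function is bounded and subadditive, so $0\le g\le1$. It is minimal exactly when $g(0)=0$.

### 2.2. Free points and the main results

Let $\pi$ be continuous and minimal. From $\pi(nh)\le n\pi(h)$ and continuity, the slopes at the origin exist:
$$s^+=\lim_{h\downarrow0}\frac{\pi(h)}h=\sup_{h>0}\frac{\pi(h)}h\in(0,\infty],\qquad s^-=\lim_{h\uparrow0}\frac{\pi(h)}h=\inf_{h<0}\frac{\pi(h)}h\in[-\infty,0).$$
By subadditivity, $s^-\le\pi'\le s^+$ wherever $\pi'$ exists.

**Definition 2.2.** A point $x$ is *free* for $\pi$ if

- $\pi$ is differentiable at $x$ and $s^-<\pi'(x)<s^+$, and
- every tight triple $(x,y,z)$ or $(x^*,y,z)$ has $y=0$ or $z=0$.

The free points form a Borel set $\Phi(\pi)$.

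**Theorem 2.3** (Obstruction). *Let $\pi$ be an absolutely continuous minimal function, and let $\pi_n$ be absolutely continuous extreme functions converging uniformly to $\pi$.*

1. *If $\pi_n'\to\pi'$ in $L^1(\mathbb T)$, then $|\Phi(\pi)|=0$.*
2. *If the $\pi_n$ have a common Lipschitz constant and $\pi_n'\to\pi'$ in $L^1(A)$ for a measurable $A\subseteq\Phi(\pi)$, then $|A|=0$.*

**Theorem 2.4** (Approximation). *Let $\pi$ be an $L$-Lipschitz minimal function, where $L\in\mathbb N$. There are continuous piecewise linear, $200L$-Lipschitz facets $\pi_n$ such that $\pi_n\to\pi$ uniformly and $\pi_n'\to\pi'$ in $L^1(\mathbb T\setminus\Phi(\pi))$. If $f$ is rational, their breakpoints can be chosen rational.*

Together, the two theorems answer our question for Lipschitz functions.

**Corollary 2.5.** *For a Lipschitz minimal function $\pi$, the following are equivalent:*

1. *$\pi$ is a $W^{1,1}$-limit of absolutely continuous extreme functions;*
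2. *$\pi$ is the limit, in every $W^{1,p}$ with $p<\infty$, of a sequence of continuous piecewise linear facets with uniformly bounded slopes;*
3. *$|\Phi(\pi)|=0$.*

### 2.3. A roadmap for the approximation

The proof in [5] first creates slack in almost all triples and then spends it on a two-slope fill-in. By Theorem 2.3, we must instead keep most points $x$ in tight triples $(x,y,z)$. The difficulty is that $y$ and $z$ may range over null sets on which $\pi$ has no derivative. Interpolation on a grid of mesh $h$ may then leave slack of order $h$, and an independent correction of that size in each cell is not small in $W^{1,1}$. We proceed as follows.

1. *(Smoothing.)* Replace $\pi$ by a preminimal function that is nearly affine everywhere at some scale $H$, and for which most of the relevant points lie in triples of slack $o(H)$.
2. *(Lowering.)* Turn these triples into two-dimensional families of tight triples.
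3. *(Fill-in.)* Use two steep slopes on the rest of the circle. Add relations that tie every other slope to these two.

The last step adapts the fill-in of [8], in the symmetric form used in [5, 11]. We return from preminimal to minimal functions with the next lemma. For $g\equiv\frac12$ it gives the auxiliary functions of [5, 13].

**Lemma 2.6** (Clipping). *Let $N\colon\mathbb T\to\mathbb R$ be continuous and subadditive, with $N(0)=0$ and $N(f)\ge1$. Let $g$ be preminimal, with $g(x+y)-g(x)\le N(y)$ for all $x,y$. Then*
$$\varphi(x)=\operatorname{median}\{1-N(x^*),\ g(x),\ N(x)\}$$
*is minimal.*

*Proof.* We have $1-N(x^*)\le N(x)$. The function $\varphi$ is symmetric, and $\varphi(0)=0$. Each of the three functions increases by at most $N(y)$ from $x$ to $x+y$, so $\varphi$ does too. Hence $D\varphi\ge0$ on any triple with an entry $y$ such that $\varphi(y)=N(y)$. On any other triple, $\varphi\ge g$ at all three entries. ∎

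## 3. Free points obstruct approximation

**Proposition 3.1.** *Let $\pi$ be absolutely continuous and minimal. Let $x_0\ne x_0^*$ be a free point that is a Lebesgue point of $\pi'$. There is $c>0$ such that for all small $a>0$ there is $\delta>0$ with the following property. No absolutely continuous minimal function $\varphi$ with*
$$\|\varphi-\pi\|_\infty\le\delta\quad\text{and}\quad\int_{x_0-2a}^{x_0+2a}|\varphi'-\pi'|\le\frac{ca}4$$
*is extreme.*

*Proof.* Put $s=\pi'(x_0)$. Choose $c,r>0$ such that
$$\pi(h)\ge sh+4c|h|\quad\text{and}\quad|\pi(x_0+h)-\pi(x_0)-sh|\le c|h|\qquad(|h|\le2r).$$
Let $I=[x_0-a,x_0+a]$ and $J=[x_0-2a,x_0+2a]$. Take $a<r$ so small that:

- $J$, $J^*$ and $[-a,a]$ are disjoint;
- $\int_J|\pi'-s|\le ca/4$;
- $D\pi(x,y,z)>0$ whenever $x\in I\cup I^*$ and $\|y\|,\|z\|\ge r$.

The last condition can be met by compactness, because $x_0$ is free.

*Step 1. Lower bounds.* For $x\in I\cup I^*$ and $a\le|h|\le r$ we have $|\pi(x+h)-\pi(x)-sh|\le3c|h|$, so the triple $(x,h,(x+h)^*)$ has positive slack. Hence $D\pi$ has a minimum $\kappa>0$ on the triples with $x\in I\cup I^*$ and $\|y\|,\|z\|\ge a$.

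Put $\delta=\min\{cr,\kappa/6\}$ and let $\varphi$ be as in the statement. Then
$$\varphi(h)\ge sh+3c|h|\tag{3.1}$$
for $r\le|h|\le2r$. Since $\varphi(nh)\le n\varphi(h)$, this extends to $|h|\le r$.

*Step 2. The perturbation.* We use the covering argument of the Hardy–Littlewood maximal inequality. Let $O$ be the union of the open intervals $I'\subseteq J$ with $\int_{I'}|\varphi'-s|>c|I'|$. Each compact subset of $O$ is covered by finitely many of them, with no point in more than two. Thus
$$|O|\le\frac2c\int_J|\varphi'-s|\le a<|I|.$$
Choose a nonzero $1$-Lipschitz function supported in $I$ whose derivative vanishes almost everywhere on $O$. Extend it to a function $\bar\varphi$ supported in $I\cup I^*$ by $\bar\varphi(x^*)=-\bar\varphi(x)$.

*Step 3. The functions $\varphi\pm t\bar\varphi$ are minimal for small $t>0$.* They are symmetric and vanish at $0$, so only the slacks need checking. If all entries of a triple have norm at least $a$, then either $\bar\varphi$ vanishes at all of them or $D\varphi\ge\kappa/2$.

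Any other triple can be ordered as $(x,h,(x+h)^*)$ with $|h|<a$. Its slack changes by $\pm t(\bar\varphi(x)-\bar\varphi(x+h))$, which is at most $t|h|$ in absolute value. If this change is nonzero, then the open segment between $x$ and $x+h$, or its reflection, lies in $J$ and is not contained in $O$. So $|\varphi(x+h)-\varphi(x)-sh|\le c|h|$, and (3.1) gives $D\varphi\ge2c|h|$. ∎

*Proof of Theorem 2.3.* Almost every free point can serve as $x_0$, which proves (1). For (2), suppose $|A|>0$ and let $x_0$ also be a density point of $A$. For small $a$, the integral of $|\pi_n'-\pi'|$ over $J\setminus A$ is at most $ca/8$ for all $n$. The integral over $A$ tends to $0$, contradicting Proposition 3.1. ∎

## 4. Smoothing without losing the additivities

In Sections 4 and 5, $\pi$ is an $L$-Lipschitz minimal function with $L\in\mathbb N$. We fix a compact set $K\subseteq\mathbb T$ with the following properties, for some $r>0$ and some nondecreasing $\omega$ with $\omega(0+)=0$.

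- **(K1)** $K\cap K^*=\emptyset$, and $2r\le\pi\le1-2r$ on $K$.
- **(K2)** $|\pi(x+h)-\pi(x)-\pi'(x)h|\le\omega(|h|)|h|$ for all $x\in K$ and all $h$.
- **(K3)** Each $x\in K$ has $\pi'(x)\in\{s^+,s^-\}$ or lies in a tight triple $(x,y,z)$ with $\pi(y),\pi(z)\ge r$.

By symmetry, (K2) also holds on $K^*$. It implies that $\pi'$ is continuous on $K\cup K^*$.

**Proposition 4.1.** *For every $\varepsilon\in(0,1)$ there are an $8L$-Lipschitz preminimal function $g$, a number $H>0$, and a set $K'\subseteq K$ with $|K\setminus K'|\le\varepsilon$ such that:*

1. *$\|g-\pi\|_\infty\le\varepsilon$ and $g(0)\ge H$;*
2. *the essential oscillation of $g'$ on every interval of length $H$ is at most $\varepsilon$;*
3. *each $x\in K'$ satisfies $|g'(x)-\pi'(x)|\le\varepsilon$ and lies in a triple with $Dg\le\varepsilon^2H$.*

### 4.1. Slopes at points without a derivative

Define the compact sets
$$\Gamma_0=\{(y,\pi'(x)):x\in K,\ (x,y,z)\text{ is tight for some }z\},\qquad\Gamma_1=\{(y^*,s):(y,s)\in\Gamma_0\},$$
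and let $\Gamma=\Gamma_0\cup\Gamma_1$. From $D\pi(x-h,y+h,z)\ge0$ and (K2) we get
$$\pi(y+h)\ge\pi(y)+sh-\omega(|h|)|h|\qquad\text{for }(y,s)\in\Gamma_0.\tag{4.1}$$
Points of $\Gamma_1$ satisfy the corresponding upper bound. In particular, if $(y,s)\in\Gamma$ and $\pi'(y)$ exists, then $s=\pi'(y)$. The tight triples $(x,x^*,0)$ show that $(p,\pi'(p))\in\Gamma$ for all $p\in K\cup K^*$.

**Lemma 4.2.** *Let $0<\gamma<1$. There are a finite set $T=T^*$ containing $0$ and a locally constant function $\sigma\colon\mathbb T\setminus T\to[-L,L]$ with $\sigma(y^*)=\sigma(y)$ such that:*

1. *$|\sigma(y)-s|\le\gamma$ whenever $(y,s)\in\Gamma$ and $y\notin T$;*
2. *for each $x\in K$ and all sufficiently small $\rho>0$, every triple $(x',y,z)$ with*
$$\|x'-x\|\le\rho,\qquad D\pi(x',y,z)\le\rho,\qquad\operatorname{dist}(y,T)\ge\rho/\gamma$$
*satisfies $|\sigma(y)-\pi'(x)|\le2\gamma$.*

*Proof.* Suppose the fiber of $\Gamma$ over $t$ is nonempty. If it meets both $\Gamma_0$ and $\Gamma_1$, it is a single point, by (4.1) and its counterpart. So it lies in $\Gamma_0$ or in $\Gamma_1$. In the first case let $s_+(t)$ and $s_-(t)$ be its largest and smallest slope. In the second case let them be its smallest and largest slope.

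We claim that if $(y_n,s_n)\in\Gamma$ and $y_n\to t$ strictly from the right, then $s_n\to s_+(t)$. Consider a subsequence in $\Gamma_0$ with $s_n\to s$. Then $(t,s)\in\Gamma_0$, so $s\le s_+(t)$. Applying (4.1) at $t$ and at $y_n$ gives
$$s_+(t)-o(1)\le\frac{\pi(y_n)-\pi(t)}{y_n-t}\le s_n+o(1),$$
so $s=s_+(t)$. For a subsequence in $\Gamma_1$ the inequalities are reversed. In the same way, $s_n\to s_-(t)$ for limits from the left.

By compactness, there is therefore a finite set $T$ with this property: for each component $(t,t')$ of $\mathbb T\setminus T$, the slopes of $\Gamma$ over $(t,t')$, together with $s_+(t)$ and $s_-(t')$ when defined, form a set of diameter at most $\gamma$. Enlarging $T$ preserves the property, so we may assume $0\in T=T^*$. On each component let $\sigma$ be the infimum of this set, or $0$ if it is empty. This gives (1).

Suppose (2) fails along a sequence $\rho\to0$, and put $s=\pi'(x)$. We may assume $y\to t$, and then $(t,s)\in\Gamma_0$. If $t\notin T$, this contradicts (1). Otherwise we may assume that $y$ stays on one side of $t$, say $y=t+d$ with $\rho/\gamma\le d\to0$. From (4.1) and $D\pi(x'+d,t,z)\ge0$,
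$$(s_+(t)-o(1))d\le\pi(y)-\pi(t)\le\pi(x'+d)-\pi(x')+\rho\le(s+\gamma+o(1))d.$$
Hence $s\le s_+(t)\le s+\gamma$ and $|\sigma(y)-s|\le2\gamma$, a contradiction. The other side is treated with $s_-(t)$. ∎

### 4.2. Proof of Proposition 4.1

It suffices to obtain the conclusions with $3\varepsilon$ in place of $\varepsilon$. Put $B=72L/(r\varepsilon)$ and fix
$$0<\alpha<\min\Bigl\{\frac1{4B},\frac{\varepsilon^3}{700L^2}\Bigr\},\qquad J=\lceil3/\varepsilon\rceil,\qquad\gamma=\alpha^{2J+1}.$$
Take $T$ and $\sigma$ from Lemma 4.2, and a compact set $K_1\subseteq K\setminus T$ with $|K\setminus K_1|\le\varepsilon/2$. All further objects depend on $\rho=1/n$, which tends to $0$.

Let $G=f/2+\rho\mathbb Z$, and let $X$ be the union of the closed cells of this grid that meet $K_1$. For small $\rho$, the sets $X$ and $X^*$ are disjoint and stay a fixed distance away from $T$, and $\pi(x^*)\ge r$ on $X$. Let $S$ be the compact set of points that have distance at least $\rho/\gamma$ from $T$ and are not interior to $X\cup X^*$.

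*Step 1. Choose a scale.* For $y\notin T$ define
$$a(y)=\max_{|h|\le\rho}\bigl(\pi(y)+\sigma(y)h-\pi(y+h)\bigr),\qquad b(y)=\max_{|h|\le\rho}\bigl(\pi(y+h)-\pi(y)-\sigma(y)h\bigr).$$
These functions are nonnegative and $2L$-Lipschitz on each component of $\mathbb T\setminus T$, and $a(y^*)=b(y)$. For $x\in K_1$ let
$$R(x)=\min\{\|x-x_1\|+D\pi(x_1,y_1,z_1):(x_1,y_1,z_1)\text{ is a triple with }y_1,z_1\in S\}.$$
Fix a minimizer $(x_1,y_1,z_1)$ as a Borel function of $x$, for instance the lexicographically first.

The intervals $(\alpha\lambda,\lambda/\alpha)$ with $\lambda=\alpha^{2j}\rho$, $1\le j\le J$, are disjoint. Hence one of these values of $\lambda$ satisfies
$$R(x),\ b(y_1),\ b(z_1)\notin(\alpha\lambda,\lambda/\alpha)\tag{4.2}$$
for all $x\in K_1$ outside a set of measure at most $3/J\le\varepsilon$. Fix this $\lambda$. Note that $\gamma\rho\le\alpha\lambda$, so every $o(\rho)$ term is eventually smaller than $\alpha\lambda$.

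*Step 2. Round and average.* Put
$$e(y)=\begin{cases}-a(y)&\text{if }a(y)<b(y)\text{ and }a(y)\le3L\lambda,\\ b(y)&\text{if }b(y)<a(y)\text{ and }b(y)\le3L\lambda,\\0&\text{otherwise.}\end{cases}$$
This rounding toward the nearer local envelope resembles the filter of Kramer and Bruckner [12]. We have $e(y^*)=-e(y)$ and $|e|\le\min\{a,b,3L\lambda\}$.

Let $g_0$ be the convolution of $\pi+e$ with the kernel $\lambda^{-1}(1-|h|/\lambda)_+$. It is symmetric, and
$$|g_0-\pi|\le4L\lambda,\qquad|g_0'|\le7L,\qquad|g_0''|\le14L/\lambda\ \text{ a.e.}\tag{4.3}$$

Suppose that $p\notin T$, that $\pi'(p)$ exists, and that $(p,\pi'(p))\in\Gamma$. Within distance $4\rho/\gamma$ of $p$, Lemma 4.2(1) gives $|e|\le\gamma\rho+o(\rho)\le2\alpha\lambda$. So for small $\rho$,
$$|g_0(p+h)-\pi(p)-\pi'(p)h|\le3\alpha\lambda\quad(|h|\le3\rho/\gamma),\qquad|g_0'(p)-\pi'(p)|\le6\alpha.\tag{4.4}$$
By (K2), this holds uniformly for $p\in K_1\cup K_1^*$.

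*Step 3. Lower the function on $X$ as far as possible.* Put $\Lambda=12L\lambda$. By (4.3),
$$D\pi\le Dg_0+\Lambda\le D\pi+2\Lambda.\tag{4.5}$$
Let $\bar v(x)=3\Lambda(2\pi(x^*)/r-1)$. This function is $\varepsilon$-Lipschitz for small $\rho$. It satisfies $3\Lambda\le\bar v(x)\le\varepsilon B\lambda$ whenever $\pi(x^*)\ge r$.

Consider the $\varepsilon$-Lipschitz functions $v$ that vanish on $G$ and outside $X$, satisfy $0\le v\le\bar v$ on $X$, and satisfy
$$\Sigma:=D(g_0+u)+\Lambda\ge0,\qquad\text{where }u(x)=v(x^*)-v(x).$$
They form a compact set containing $v=0$. Choose $v$ with $\int v$ maximal. The function $u$ is $\varepsilon$-Lipschitz, equals $-v$ on $X$, and vanishes on $G\cup S$ and near $0$.

We claim that
$$v(x)<\bar v(x)\qquad(x\in K_1).\tag{4.6}$$
If $x$ lies in a tight triple $(x,y,z)$ as in (K3), then $\pi(y)+\pi(z)=\pi(x^*)$. So $\Sigma\ge0$ and (4.5) give
$$v(x)\le2\Lambda+\bar v(y^*)+\bar v(z^*)=\bar v(x)-\Lambda.$$
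If $\pi'(x)=s^\pm$, choose $h$ with $0\le\pm h\le\rho$ and $x+h\in G$. Since $\pi(h)\le s^\pm h$, the triple $(x,h,(x+h)^*)$ has $D\pi\le\omega(\rho)\rho$. The function $u$ vanishes at its last two entries, so $v(x)\le2\Lambda+o(\rho)<3\Lambda$. This proves (4.6).

*Step 4. Find a tight triple nearby.* Let $Z$ be the closed set of points $x'\in X$ such that $x'\in G$, or $v(x')=\bar v(x')$, or $x'$ lies in a triple with $\Sigma=0$. On a cell $Q$ of $X$ put
$$w(x)=\min_{x'\in Z\cap Q}\bigl(v(x')+\varepsilon|x-x'|\bigr).$$
Then $w\ge v$, with equality on $Z\cap Q$. If $w-v$ exceeded some $\delta>0$, we could add $t(w-v-\delta)_+$ to $v$ for small $t>0$. Indeed, the result is a convex combination of $v$ and $\max\{v,w-\delta\}$, and the change is supported in a compact set disjoint from $Z$. This contradicts maximality, so $w=v$.

Call $x\in K_1$ *good* if it satisfies (4.2) and $\operatorname{dist}(x,G)>B\lambda$. The second condition excludes measure at most $2B\alpha^2\le\varepsilon$. For a good point $x$, take $x'\in Z$ in its cell with
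$$v(x)=v(x')+\varepsilon|x-x'|.\tag{4.7}$$
Then $|x-x'|\le B\lambda$, so $x'\notin G$. Also $v(x')\ne\bar v(x')$, by (4.6) and the Lipschitz bound for $\bar v$. Hence there is a triple $(x',y,z)$ with $\Sigma=0$. By (4.5) and $|u|\le B\lambda$,
$$|x-x'|+D\pi(x',y,z)\le4B\lambda<\lambda/\alpha\le\rho.\tag{4.8}$$

*Step 5. Transfer the tightness to $x$.* We prove the following for almost every $x\in K_1$: for all sufficiently small $\rho$ for which $x$ is good,
$$x\text{ lies in a triple with }\Sigma\le50L\alpha\lambda.\tag{4.9}$$
We may assume that, for every $t\in T$, the point $f-t-x$ is outside $T$ and $\pi$ is differentiable there. Put $s=\pi'(x)$, and suppose that $x$ is good but (4.9) fails along a sequence $\rho\to0$. After passing to a subsequence, the triples $(x',y,z)$ of Step 4 converge to a triple $(x,\bar y,\bar z)$ that is tight for $\pi$, and the same alternative below occurs for every $\rho$.

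*Case 1: one of $y,z$ is outside $S$.* After exchanging $y$ and $z$ if necessary, there are two possibilities.

- $z\in X\cup X^*$. Then $z$ is within $\rho$ of a point $p\in K_1\cup K_1^*$, and $\pi'(p)\to\pi'(\bar z)$.
- $y$ is within $\rho/\gamma$ of a fixed $t\in T$. Then $z$ is within $2\rho/\gamma$ of $p=\bar z=f-t-x$.

In both, $(\bar z,s)\in\Gamma_0$ forces $\pi'(\bar z)=s$. By (4.4), $g_0$ is within $4\alpha\lambda$ of an affine function of slope $s$ on $[z-\rho,z+\rho]$. The same holds on $[x-\rho,x+\rho]$.

Now pass from $(x',y,z)$ to $(x,y,z+x'-x)$. The value of $Dg_0$ changes by at most $16\alpha\lambda$. By (4.7), $u$ drops by $\varepsilon|x-x'|$ in the first entry, and it rises by at most that much in the third. So the new triple has $\Sigma\le16\alpha\lambda$, a contradiction.

*Case 2: $y,z\in S$.* We first bound $v(x)$ from below. Since $e\ge-a$, for $|h|\le\lambda$ we have
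$$(\pi+e)(y+h)-\sigma(y)h\ge\min_{|l|\le2\rho}\bigl(\pi(y+l)-\sigma(y)l\bigr).$$
By (4.8) and Lemma 4.2(2), $|\sigma(y)-s|\le2\gamma$. Averaging over $h$ gives $g_0(y)\ge\pi(y+l)-sl-4\alpha\lambda$ for some $|l|\le2\rho$. The same holds for $z$ with some $l'$. By (4.4) and (K2),
$$g_0(x')\ge\pi(x'-l-l')+s(l+l')-4\alpha\lambda.$$
Adding these bounds and using $D\pi\ge0$ gives $Dg_0(x',y,z)\ge-12\alpha\lambda$. Since $\Sigma(x',y,z)=0$ and $u(y)=u(z)=0$,
$$v(x)\ge v(x')\ge\Lambda-12\alpha\lambda.\tag{4.10}$$

Next we use the minimizer $(x_1,y_1,z_1)$ of Step 1. By (4.8) we have $R(x)<\lambda/\alpha$, so $R(x)\le\alpha\lambda$ by (4.2). Lemma 4.2(2) gives $|\sigma(y_1)-s|\le2\gamma$. Put
$$P(h)=\pi(y_1+h)-\pi(y_1)-\sigma(y_1)h.$$
From $D\pi(x_1-h,y_1+h,z_1)\ge0$ we get $P(h)\ge-6\alpha\lambda$ for $|h|\le2\rho$. Since $P(0)=0$, it follows that
$$P(h)\le a(y_1+h)\le P(h)+6\alpha\lambda\qquad(|h|\le\lambda).$$
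By (4.2), one of the following holds for all $|h|\le\lambda$.

- If $b(y_1)\ge\lambda/\alpha$, then $a\le3L\lambda<b$ at $y_1+h$. So $e=-a$ there, and $P(h)+e(y_1+h)\le0$.
- If $b(y_1)\le\alpha\lambda$, then $P(h)\le\alpha\lambda$ and $e(y_1+h)\le a(y_1+h)\le7\alpha\lambda$.

Averaging gives $g_0(y_1)\le\pi(y_1)+8\alpha\lambda$, and likewise for $z_1$. Also $g_0(x_1)\le\pi(x_1)+4\alpha\lambda$. Thus $Dg_0(x_1,y_1,z_1)\le21\alpha\lambda$.

By (4.10), $u(x_1)\le-\Lambda+13\alpha\lambda$, while $u(y_1)=u(z_1)=0$. So $\Sigma(x_1,y_1,z_1)\le34\alpha\lambda$. Moving $x_1$ to $x$, and $z_1$ by the opposite amount, adds at most $16L\alpha\lambda$. This gives (4.9), a contradiction.

*Step 6. Conclusion.* By Step 5 and dominated convergence, the measure of the set of good points violating (4.9) tends to $0$. Fix a small $\rho$. Let $K'$ consist of the good points that satisfy (4.9) and at which $u$ is differentiable. Then $|K\setminus K'|\le3\varepsilon$. Put
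$$g=\frac{g_0+u+\Lambda}{1+2\Lambda},\qquad H=\frac{\varepsilon\lambda}{14L}.$$
The function $g$ is symmetric and $8L$-Lipschitz, and $Dg=\Sigma/(1+2\Lambda)\ge0$. It tends uniformly to $\pi$ as $\rho\to0$, and $g(0)\ge8L\lambda/(1+2\Lambda)\ge H$.

By (4.3), $g'$ oscillates by at most $3\varepsilon$ on intervals of length $H$. By (4.4), $|g'-\pi'|\le3\varepsilon$ on $K'$. Finally, $50L\alpha\lambda\le\varepsilon^2H$ by the choice of $\alpha$. ∎

## 5. Construction of facets with prescribed slopes

**Proposition 5.1.** *For every even $k\ge100$ there is a continuous piecewise linear, $100L$-Lipschitz facet $\varphi$ such that $\|\varphi-\pi\|_\infty\le1/k$, and $|\varphi'-\pi'|\le1/k$ on $K$ outside a set of measure at most $16/k$. If $f$ is rational, the breakpoints of $\varphi$ can be chosen rational.*

The proof occupies this section. Put $m=k^2$, $\eta=1/k^2$ and $\beta=1/k$. Let $\varepsilon$ be sufficiently small in terms of $k$, $L$, $r$ and $\operatorname{dist}(K,K^*)$. Take $g$, $H$ and $K'$ from Proposition 4.1, and note that $H\le g(0)\le\varepsilon$.

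### 5.1. A grid and a sparse set of cells

Let $q_0$ be the least multiple of $m$ with $q_0\ge1/(\varepsilon H)$. By Dirichlet's approximation theorem, there is $1\le n\le10k^3$ with $\|nq_0f/(2m)\|\le1/(10k^3)$. Put $q=nq_0$ and $h=1/q$. Then
$$\frac{\varepsilon H}{20k^3}\le h\le\varepsilon H,\qquad-\frac{qf}2=F+\vartheta\quad\text{with }F\in m\mathbb Z,\ |\vartheta|\le\frac\beta{10}.$$

The *cells* are $Q_i=f/2+[ih,(i+1)h]$ for $i\in\mathbb Z/q\mathbb Z$, each with its local coordinate in $[0,1]$. We have $Q_i^*=Q_{-1-i}\ne Q_i$.

For a triple in $Q_i\times Q_j\times Q_l$, the local coordinates sum to $\nu+\vartheta$, where $\nu\in\{0,1,2,3\}$ and $i+j+l\equiv F-\nu\pmod q$. If $\nu\in\{1,2\}$, we call the polygon of all these triples the *face* $(i,j,l)$. If $\nu\in\{0,3\}$, each local coordinate is within $\beta/10$ of $0$ or $1$.

Let $W$ be the set of cells whose index modulo $m$ lies in
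$$W_0=\{0,1,\dots,k-3\}\cup\{0,k,2k,\dots,(k-3)k\}.$$
This is a simple relative of the sparse complete sum-free sets in [10]. It has at most $2k$ elements, while $W_0+W_0$ contains at least $(k-2)^2$ residues.

No sum of three elements of $W_0$ is $-1$ or $-2$ modulo $m$. If two summands are multiples of $k$, this is seen modulo $k$. Otherwise the sum lies between $0$ and $k^2-k-6$. Hence **no face has all three cells in $W$**. Since $0\in W_0$, we also get $W\cap W^*=\emptyset$.

Let $s_i$ be the slope of the chord of $g$ over $Q_i$. Then $|g'-s_i|\le\varepsilon$ almost everywhere within $H/2$ of the midpoint of $Q_i$. Shift two entries of a triple by $H/4$ in opposite directions and use $Dg\ge0$. This gives:
$$\text{if a triple with }Dg\le h\text{ has entries in }Q_i\text{ and }Q_j,\text{ then }|s_i-s_j|\le2\varepsilon+4h/H\le6\varepsilon.\tag{5.1}$$

By averaging, there is a rational $\tau$ such that $\operatorname{dist}(s_i,\tau+\eta\mathbb Z)>6\varepsilon$ for all but a fraction $14\varepsilon/\eta\le1/k$ of the cells. Call the cells satisfying this inequality *safe*. For every $i$, let $\sigma_i$ be $s_i$ rounded down to $\tau+\eta\mathbb Z$. If $Q_i$ is safe, then (5.1) yields $\sigma_i=\sigma_j$.

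Put $U=\eta h$. Choose a continuous symmetric function $\hat g$ that is affine on each cell and whose values at the grid points are rational and within $U/10$ of those of $g$. Let $\ell_i$ be the affine function on $Q_i$ that has slope $\sigma_i$ and agrees with $\hat g$ at the midpoint. Then $|\hat g-g|\le U$ and $|\ell_i-g|\le U$.

### 5.2. Lowering cells to create tight faces

Call $Q_i$ *active* if it is safe, meets $K'$, is not in $W\cup W^*$, and satisfies $-1-i\in W_0+W_0$ modulo $m$. By (K1), no active cell is the reflection of an active cell, and $r\le g\le1-r$ on active cells.

For an active cell $Q_i$, let $c_i$ be the minimum of $\ell_i(x)+\ell_j(y)+\ell_l(z)-1$ over all faces $(i,j,l)$ with $Q_j,Q_l\in W$. We claim that
$$-3U\le c_i\le4U.\tag{5.2}$$
The lower bound follows from $Dg\ge0$.

For the upper bound, take $x\in K'\cap Q_i$ and a triple $(x,y,z)$ with $Dg\le\varepsilon^2H\le20k^3\varepsilon h$. Write $-1-i\equiv w+w'\pmod m$ with $w,w'\in W_0$. Choose $j\equiv w\pmod m$ with $Q_j$ within $m$ cells of $y$, and put $l=F-1-i-j$. Then $Q_j,Q_l\in W$.

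Every triple of the face $(i,j,l)$ arises from $(x,y,z)$ by three shifts that sum to zero and have size at most $(m+2)h$. By (5.1), $g'$ is within $7\varepsilon$ of $s_i$ along all three shifts. So on this face
$$Dg\le20k^3\varepsilon h+21(m+2)\varepsilon h\le U,$$
which proves (5.2).

For each active cell, *select* one face attaining $c_i$. At the minimizer $Dg\le7U\le h$, so $\sigma_i=\sigma_j=\sigma_l$. The minimized function is therefore constant on the selected face, and $Dg\le7U$ on all of it. Define
$$\ell_j^-=\ell_j-40U\quad(Q_j\in W),\qquad\ell_i^-=\ell_i-c_i-20U\quad(Q_i\text{ active}).$$
On every face with one active cell and two cells in $W$,
$$\ell_i^-(x)+\ell_j^-(y)+\ell_l^-(z)-1+100U\ge0,\tag{5.3}$$
with equality throughout the selected faces.

Call the cells of the selected faces *lowered*. No lowered cell is the reflection of a lowered cell. The *inner part* of a selected face consists of its triples with all local coordinates in $[\beta,1-\beta]$. It is a two-dimensional convex set, and its three projections contain the local intervals $[3\beta,1-3\beta]$. The *core* of a lowered cell is the union of all such projections into that cell. It is a closed interval.

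Define a continuous symmetric function $g_1$ as follows. On a lowered cell $Q_i$, it equals $\ell_i^-$ on the local interval $[\beta/2,1-\beta/2]$, equals $\hat g$ at the endpoints, and is affine in between. On the reflected cells it is given by symmetry. On all other cells it equals $\hat g$.

On a lowered cell, $0\le\hat g-\ell_i^-\le42U$, so $\ell_i^-\le g_1\le\hat g$ there. On all other cells, $g_1\ge\hat g$. The slopes of $g_1$ are at most $8L+\eta+84\eta/\beta\le10L$ in absolute value.

### 5.3. Fill-in

Put $M=100L$, and let $d>0$ be rational and sufficiently small in terms of all previous choices. Let $\Omega$ be a union of cells that contains all lowered cells and exactly one cell of each pair $Q_i,Q_i^*$.

Divide the part of $\Omega$ outside the cores into finitely many intervals on which $g_1$ is affine. On each of them replace $g_1$ by a *tent*: the function with the same endpoint values that has slope $M$ and then slope $-M$. The *height* of a tent is its maximal excess over $g_1$. Choose the subdivision so that:

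- the tent immediately to the right of the core of $Q_i$ has height exactly $(M/2-\sigma_i)d$; we call it *tall*;
- all other tents have height at most $Md/8$.

Extend the result by symmetry to a continuous function $g_2$. Then $|g_2-g_1|\le Md\le U$, and
$$g_2(x+d)-g_2(x)\le Md/2\qquad\text{for all }x.\tag{5.4}$$
Indeed, if neither point is under a tall tent or its reflection, the increment is at most $10Ld+Md/4$. If one point is under the tall tent of $Q_i$, then $g_1$ has slope $\sigma_i$ between the two points, and $0\le g_2-g_1\le(M/2-\sigma_i)d$ at both. The reflected case follows by symmetry.

Let $p$ be the apex of a tall tent. Its distance from the core is $(M/2-\sigma_i)d/(M-\sigma_i)<d$. Hence
$$p-d\text{ is interior to the core, and }\ g_2(p)-g_2(p-d)=Md/2.\tag{5.5}$$

We next check that $Dg_2+100U\ge0$. We have

- $g_2\ge\ell_j^-\ge g-41U$ on lowered cells in $W$;
- $g_2\ge\ell_i^-\ge g-25U$ on active cells;
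- $g_2\ge g-2U$ on all other cells.

A face has at most two cells in $W$, counted with multiplicity. If at most one of its cells is a lowered cell in $W$, then $Dg_2\ge-91U$. If two are and the third is not active, then $Dg_2\ge-84U$. If two are and the third is active, then (5.3) applies. For a triple in no face, all entries are within $\beta h/10$ of grid points, where $g_2\ge g-11U$.

Consequently
$$g_3=\frac{g_2+100U}{1+200U}$$
is preminimal, and it is tight on the inner parts of the selected faces. Also $|g_3-g|\le142U\le h$.

### 5.4. Clipping

Put $M'=M/(1+200U)\ge96L$ and
$$N(x)=\min_{n\in\mathbb Z_+}\bigl(nM'd/2+M'\|x-nd\|\bigr).$$
This function is subadditive and piecewise linear with slopes $\pm M'$. It satisfies $N(x)\ge M'\|x\|/2$, so $N(d)=M'd/2$ and $N(f)\ge L\|f\|\ge1$. Near $0$ it equals $M'\|x\|$.

By (5.4) and the Lipschitz bound, $g_3(x+y)-g_3(x)\le N(y)$. Let $\varphi$ be the minimal function that Lemma 2.6 produces from $g_3$ and $N$. It is $100L$-Lipschitz and piecewise linear. Outside the cores and their reflections, its only slopes are $\pm M'$.

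Let $Y=\{y:N(y)<g_3(y)\}$. Then $\varphi=N$ on $Y$, and $\varphi=g_3$ outside $Y\cup Y^*$. Since $g_3(0)\ge H-h>0$ and $d$ is small, $[-d,d]\subseteq Y$.

For $y\in Y$ we have $48L\|y\|<g(0)+8L\|y\|+h$. Since $h\le\varepsilon g(0)$, this gives $8L\|y\|\le g(0)/4$ and $g(y)\le2\varepsilon$. We draw three conclusions.

- A triple with an entry $y\in Y$ has $Dg\ge g(0)-16L\|y\|\ge H/2>7U$.
- An active cell does not meet $Y^*$.
- A triple with one entry in an active cell and another in $Y^*$ has $Dg\ge r-2\varepsilon>7U$.

So no triple of a selected face has an entry in $Y\cup Y^*$. The projections of a face contain the local intervals $[\beta/2,1-\beta/2]$. Thus $\varphi=g_3$ on the cores and the tall tents.

These bounds also give $\|\varphi-\pi\|_\infty\le5\varepsilon\le1/k$. On the core of an active cell, $\varphi'=\sigma_i/(1+200U)$. This is within $1/k$ of $\pi'$ at almost every point of $K'$ in that core. The remaining points of $K$ have measure at most
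$$\varepsilon+\frac1k+\frac4k+\frac4k+\frac6k\le\frac{16}k.$$
The five terms account for $K\setminus K'$, unsafe cells, cells in $W\cup W^*$, missing residues, and the parts of active cells outside their cores.

If $f$ is rational, the subdivision in Section 5.3 can be chosen rational, and then all data defining $\varphi$ are rational.

### 5.5. The function $\varphi$ is a facet

Let $\psi$ be minimal with $E(\varphi)\subseteq E(\psi)$. Since $\varphi$ is linear on each side of $0$, the Interval Lemma and additivity show that $\psi$ is too, with slopes $t_+$ on the right and $t_-$ on the left. By subadditivity, $\psi$ is continuous.

On an interval where $\varphi$ has slope $\pm M'$, we have $(x,y)\in E(\varphi)$ for interior points $x$ and small $y$ of sign $\pm$. So $\psi$ has slope $t_\pm$ there. The Interval Lemma, applied to the inner parts of the selected faces, shows that $\psi$ is affine on each core.

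Choose $A_1,A_2$ with $\pm A_1M'+A_2=t_\pm$, and put
$$\chi(x)=\psi(x)-A_1\varphi(x)-A_2x\qquad(x\in\mathbb R).$$
This function is affine on each core and constant on every interval where $\varphi$ has slope $\pm M'$. In particular $\chi(d)=\chi(0)=0$.

For the apex $p$ of a tall tent, (5.5) gives $\varphi(p)-\varphi(p-d)=M'd/2=\varphi(d)$. The function $\psi$ inherits this additivity, so $\chi(p)=\chi(p-d)$. The interval $[p-d,p]$ consists of a nondegenerate piece of the core and the rising side of the tent. Hence $\chi$ is constant on that core. By symmetry it is also constant on the reflected core.

Thus $\chi=0$. Periodicity gives $A_2=0$, and $\psi(f)=\varphi(f)=1$ gives $A_1=1$. So $\psi=\varphi$, and the Facet Theorem completes the proof of Proposition 5.1. ∎

## 6. The closure of the set of extreme functions

### 6.1. Proof of Theorem 2.4

*Functions that vanish only at the origin.* Let $A$ be the set of points $x$ of differentiability that have $\pi'(x)\in\{s^+,s^-\}$ or lie in a tight triple $(x,y,z)$ with $y,z\ne0$. Let $C$ be the open half circle $(f/2,\,f/2+1/2)$, and put $A_0=(A\cap C)\cup(A\setminus A^*)$. Then $A_0\cap A_0^*=\emptyset$, and $A_0\cup A_0^*$ equals $\mathbb T\setminus\Phi(\pi)$ up to a null set.

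Since $\pi>0$ away from $0$, each point of $A_0$ meets the requirements of (K1) and (K3) for some $r>0$. By Egorov's theorem and inner regularity, $A_0$ contains compact sets $K$ that satisfy (K1)–(K3) and have $|A_0\setminus K|$ arbitrarily small. Proposition 5.1 approximates $\pi'$ on $K$, and by symmetry on $K^*$. This proves the theorem in this case, with $100L$ in place of $200L$.

*Functions with further zeros.* The zero set $Z$ of $\pi$ is a proper closed subset of $\mathbb T$ that is closed under addition. So $Z=\frac1n\mathbb Z/\mathbb Z$ with $n\ge2$, the function $\pi$ is $Z$-periodic, and $Z\cap Z^*=\emptyset$.

Let $V$ be an open neighborhood of $\{0,f,f/2,(f+1)/2\}+Z$ that has small measure and is invariant under reflection and under translation by $Z$. Choose a continuous piecewise linear symmetric function with values in $[\frac13,\frac23]$ that equals $\frac13$ on $(C\setminus V)\cup Z$. It is preminimal. Clip it with a large multiple of $\|\cdot\|$. This gives a Lipschitz minimal function $\theta$ that is positive away from $0$ and equals $\frac13$ on $(C\setminus V)\cup(Z\setminus\{0\})$.

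For $x\in C\setminus V$ there is a nonzero $y\in Z$ with $x+y\in C^*$. The triple $(x,y,(x+y)^*)$ has nonzero entries and is tight for both $\pi$ and $\theta$. So $\pi_t=(1-t)\pi+t\theta$ satisfies $\Phi(\pi_t)\subseteq V$.

For small $t>0$, the function $\pi_t$ is $2L$-Lipschitz and vanishes only at $0$. The first case gives $200L$-Lipschitz facets $\varphi$ converging uniformly to $\pi_t$, with $\|\varphi'-\pi_t'\|_1\le202L|V|+o(1)$. Taking first $|V|$ and then $t$ small finishes the proof. ∎

### 6.2. Consequences

Basu, Conforti, Cornuéjols and Zambelli conjectured that extreme functions are limits of piecewise linear extreme functions [1, Conjecture 6.1]. For continuous single-row functions and rational $f$, this follows from [5], where extremality of the limit plays no role. Applying Corollary 2.5 to a constant sequence gives a stronger form for Lipschitz functions.

**Corollary 6.1.** *Every Lipschitz extreme function is a limit of continuous piecewise linear facets in $W^{1,p}$, for all $p<\infty$.*

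The analogous statement for minimal functions fails on an open dense set.

**Corollary 6.2.** *In the space of absolutely continuous minimal functions with the $W^{1,1}$ metric, the extreme functions are nowhere dense.*

*Proof.* Clip the constant $\frac12$ with $N=M\|\cdot\|$ for a large $M$, and call the result $\theta$. It equals $\frac12$ on the nonempty open set
$$P=P^*=\{x:\|x\|>1/(2M),\ \|x^*\|>1/(2M)\}.$$
Suppose $(x,y,z)$ is tight for $\theta$, with $x\in P$ and $y,z\ne0$. Then $\theta(y)$ and $\theta(z)$ are positive and sum to $\frac12$. So $M\|y\|+M\|z\|=\frac12$, which contradicts $\|y+z\|=\|x^*\|>1/(2M)$.

Now let $\pi$ be any absolutely continuous minimal function, and let $\pi_t=(1-t)\pi+t\theta$ with $0<t<1$. Triples tight for $\pi_t$ are tight for $\theta$. The slopes of $\pi_t$ at the origin are $(1-t)s^\pm\pm tM$, while $\pi_t'=(1-t)\pi'$ on $P$. Hence almost every point of $P$ is free for $\pi_t$. By Theorem 2.3, $\pi_t$ lies outside the closure of the extreme functions, and $\pi_t\to\pi$ in $W^{1,1}$ as $t\to0$. ∎

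For piecewise linear functions the criterion is a finite test. It uses the complex $\Delta\mathcal P$ of [3, §3.2], in which the plane is cut by the lines on which $x$, $y$ or $x+y$ is a breakpoint.

**Corollary 6.3.** *Let $\pi$ be a continuous piecewise linear minimal function. Consider the faces of $\Delta\mathcal P$ that lie in $E(\pi)$ but not in one of the lines $x\equiv0$, $y\equiv0$, $x+y\equiv f\pmod1$. Then $\pi$ is a $W^{1,1}$-limit of extreme functions if and only if the images of these faces under $x$, $y$ and $x+y$ cover $\mathbb T$.*

*Proof.* The relative interiors of these faces make up the part of $E(\pi)$ off the listed lines. Interior points of intervals with slope $s^\pm$ take part in such additivities, with $y$ small. So the union of the images is a closed set that differs from $\mathbb T\setminus\Phi(\pi)$ in finitely many points. Now apply Corollary 2.5. ∎

**Example 6.4.** Let $\pi$ be any Lipschitz minimal function and let $n\ge2$. The function $x\mapsto\pi(nx)$ is minimal for the right-hand side $f/n$, and every pair $(x,1/n)$ is additive for it. Its free points therefore form a null set, and it is a $W^{1,1}$-limit of facets. Thus the function $\theta$ in the proof of Corollary 6.2 has positive distance from the extreme functions, whereas $\theta(2x)$ is a limit of facets for the right-hand side $f/2$.

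### 6.3. Open questions

Theorem 2.3 covers all absolutely continuous functions. Our proof of Theorem 2.4 needs a Lipschitz constant, in particular to bound the cost of the fill-in.

**Open question 6.5.** Is every absolutely continuous minimal function with $|\Phi(\pi)|=0$ a $W^{1,1}$-limit of extreme functions?

**Open question 6.6.** Which Lipschitz minimal functions of the multi-row problem are $W^{1,1}$-limits of extreme functions?
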